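# Forgetful Jack: Sharp Limits of Replay Calibration under Adaptive Human Review

Claude

*Autonomous unpublished manuscript*

## Abstract

Replay calibration corrects for adaptive human review by conditioning on the unordered bag of reviewed examples and the test point, and reweighting their possible orders. It underlies the safety guarantee of CARE (Zhang et al., 2026) and weighted conformal prediction under feedback. We determine how efficient it can be in the worst case.

Consider $n$ i.i.d. queries and a fixed binary classifier whose risk already meets the tolerance $\epsilon$. Review probabilities lie in $[p,1-p]$, for a fixed $p$, and move by at most $\delta$ when one past example is replaced. Among rules that are valid given the bag, the minimax probability of a needless escalation is of order
$$\min\{1,\ (\epsilon n)^{-1/2}+(\delta^2/\epsilon)^{1/4}\}.$$
The second term does not vanish with $n$, and it is absent if only marginal validity is required. We find its exact constant when it dominates and both $\epsilon$ and $\delta^2/\epsilon$ are small. A new rule attains these bounds with one replay per reviewed label.

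For rules that also condition on the review log, as CARE does, we compute the exact small-$\delta$ minimax escalation probability of an AI that is never wrong. It tends to one when $\delta\gg\sqrt\epsilon$.

## 1 Introduction

A system that sends some AI decisions to a human would like to use each review twice: to choose what to review next, and to certify that the AI is safe. The first use destroys the exchangeability on which the second relies. Zhang et al. (2026) resolve this in CARE with a module called *Confident Jack*. It permutes the reviewed examples with the test point, replays the review policy on each permutation, and weights each by the likelihood of the logged decisions. This controls risk at every time step.

The goal of CARE is to minimize human queries, but its theorems concern safety only. One might expect that, with exact weights and enough data, replay would learn to leave a safe AI alone, so that computation is the only obstacle. We therefore ask: *how often must a replay-calibrated system escalate decisions that were already safe?*

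The answer depends on the sensitivity $\delta$ of the review policy to a single example. If the policy reacts to errors, the data reveal roughly when the errors occurred. Old examples then stop being plausible substitutes for the test point. In the worst case, replay can use only about $1/(\delta\sqrt\epsilon)$ steps of the stream, however long it is.

Our contributions are:

- **A fourth-root law.** For a fixed safe classifier, we find the minimax escalation rate of rules that are valid given the bag, with its exact asymptotic constant (Theorem 1). The lower bound allows any score, rectifier and amount of computation.
- **An optimal replay rule.** Single swaps attain the bound, with no sum over a permutation group (Theorem 2).
- **An exact limit for a perfect AI.** For rules that also condition on the log, the relevant weight is a Shiryaev–Roberts change-detection statistic. This gives the minimax limit in closed form (Theorem 3).
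- **Consequences for CARE.** On explicit examples, the collapse persists when safety escalations also supply labels. CARE's two computational shortcuts collapse at much smaller $\delta$ (Propositions 4 and 5).

### 1.1 Related work

**Conformal prediction under feedback.** Weighted conformal prediction (Tibshirani et al., 2019) was extended to one round of feedback by Fannjiang et al. (2022). Prinster et al. (2024) extend it to arbitrary joint laws, with weights that take factorial time in general. Nair and Janson (2023) obtain exact validity at any Monte Carlo budget and study power by simulation. Barber and Tibshirani (2025) unify such methods as conditioning on information that reveals the bag. These works and Zhang et al. (2026) are the closest to ours. We know of no earlier efficiency bound for the whole class in terms of policy sensitivity.

For exchangeable data, conformal prediction is universal (Vovk et al., 2005; Tibshirani et al., 2026). Theorem 1 shows that under feedback, conditioning on the bag can cost an unbounded factor.

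**Swaps and change detection.** Valid tests built from local moves go back to Besag and Clifford (1989). Test-point swaps and decaying weights appear in Barber et al. (2023). The statistic in Section 4 is due to Shiryaev (1963) and Roberts (1966), and its diffusion limit is classical (Pollak and Siegmund, 1985; Dufresne, 1990). Vovk (2021) applies it to conformal martingales to detect changes. Here it arises as the calibration weight itself.

**Query-efficient escalation.** Gangrade et al. (2021) trade mistakes against abstentions when labels arrive only on abstention. Baharav et al. (2025) obtain $\tilde O(\sqrt T)$ excess tests under a logistic model. We isolate a different cost, caused by the calibration principle and present even when no better classifier needs to be learned.

### 1.2 Problem setup

Let $Z_1,\dots,Z_n,Z_*$ be i.i.d. from $P$ on $\mathcal X\times\{0,1\}$, with $Z_i=(X_i,Y_i)$ and $n\ge2$. We take $\mathcal X$ countable, and no bound depends on its size. The AI is a fixed classifier $f$, with error indicator $e(x,y)=\mathbf 1\{f(x)\ne y\}$ and risk $\eta=\mathbb E\,e(Z_*)$.

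Label $Y_i$ is reviewed when $A_i=1$, where
$$A_i\sim\operatorname{Bern}\big(\pi_i(X_i\mid H_{i-1})\big),\qquad H_i=(X_j,A_j,A_jY_j)_{j\le i}.$$
A policy belongs to $\Pi(p,\delta)$ if it takes values in $[p,1-p]$ and changes by at most $\delta$ when one reviewed example in the history is replaced by any other example. Throughout, $p\in(0,1/2)$ is fixed, $\delta\in[0,1-2p]$ and $\epsilon\in(0,1/3]$. Unless stated otherwise, constants $c,C>0$ depend only on $p$.

A *rule* knows $f$ and $\pi$, sees $(H_n,X_*)$, and outputs a possibly random $\hat Y\in\{0,1,\bot\}$, where $\bot$ means escalation. It errs on the event $\mathrm{Err}=\{\hat Y=1-Y_*\}$. The *bag* $B$ is the multiset consisting of all reviewed examples and $Z_*$. The *log* $\mathcal L$ lists every $A_i$, and $X_i$ at the unreviewed steps.

**Definition.** A rule is

- *marginally valid* if $P(\mathrm{Err})\le\epsilon$ for every $P$;
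- *bag-valid* if $P(\mathrm{Err}\mid B)\le\epsilon$ almost surely for every $P$;
- *replay-valid* if $P(\mathrm{Err}\mid B,\mathcal L)\le\epsilon$ almost surely for every $P$.

Each notion implies the one above it. CARE's safety gate, with exact weights, is replay-valid. Indeed, Step 3 of Appendix D in Zhang et al. (2026) bounds miscoverage given information that determines $(B,\mathcal L)$, and their Appendix E shows that a gate error implies miscoverage. As in that proof, we consider the gate alone and ignore any active review of the test query.

When $\eta\le\epsilon$, trusting $f$ is safe and every escalation is needless. For each notion of validity, define
$$\mathcal E=\sup_{\pi\in\Pi(p,\delta)}\ \inf_{\text{valid rules}}\ \sup_{P:\,\eta\le\epsilon}P(\hat Y=\bot).$$
We write $\mathcal E^0$ when the last supremum is restricted to $\eta=0$. The results are expressed through
$$\gamma=\Big(\frac{\delta^2}{p^2(1-p)\,\epsilon}\Big)^{1/4},\qquad \beta=\max\{\gamma,\ (p\epsilon n)^{-1/2}\}.$$

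## 2 Forgetful Jack: The price of conditioning on the bag

**Theorem 1 (Fourth-root law).**

(a) For all $n,\epsilon,\delta$,
$$c\min\{1,\beta\}\le\mathcal E_{\rm bag}\le\mathcal E_{\rm replay}\le C\min\{1,\beta\}.$$

(b) If $\epsilon\to0$, $\gamma\to0$ and $n\epsilon\gamma^2\to\infty$, then both $\mathcal E_{\rm bag}$ and $\mathcal E_{\rm replay}$ equal
$$(1+o(1))\,\frac{\gamma}{\sqrt{2\pi}}.$$

(c) For every $\delta$, $\ \mathcal E_{\rm marg}\le C(\epsilon n)^{-1/2}$.

The proof is given in Appendices A and B. The exponent comes from a balance. Over a window of $m$ steps, the relative noise in the error count is about $(\epsilon m)^{-1/2}$. Moving one error $m$ steps into the past perturbs the likelihood by about $\delta\sqrt m$. The two are equal at $m=1/(\delta\sqrt\epsilon)$.

The hard policy is a constant-step controller in the style of Gibbs and Candès (2021). It raises the review rate after each discovered error and steers it back toward a budget. It depends on the data only through the number of reviews and the number of errors.

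Sensitivity $\delta=O(1/(n\sqrt\epsilon))$ costs nothing in rate. Sensitivity $n^{-1/2}$ slows the rate from $(\epsilon n)^{-1/2}$ to $(\epsilon n)^{-1/4}$. Constant sensitivity leaves a constant fraction of needless escalations forever. Part (c), which uses standard rejection sampling, shows that the data contain enough information to avoid this loss.

**Remark (Scope).** The upper bounds concern a fixed $f$, while the lower bounds allow the rule to learn any predictor. Theorems 1–3 take as given the policy by which labels enter the pool. Section 5 lets the gate's own escalations add labels. The lower bounds are worst-case statements, and they do not contradict CARE's experiments, which use other policies and approximate weights.

## 3 Single Swap: Optimal calibration with one replay per label

Fix the log and let $Q=\{i:A_i=1\}$. An *array* $\mathbf z=(z_i)_{i\in Q\cup\{*\}}$ places examples in the reviewed slots and the test slot. Let $\pi_i(\mathbf z)$ be the review probability at step $i$ when the policy is replayed on $\mathbf z$, and put
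$$\Lambda(\mathbf z)=\prod_{i=1}^n\pi_i(\mathbf z)^{A_i}(1-\pi_i(\mathbf z))^{1-A_i}.$$
Given $(B,\mathcal L)$, the distinct arrays with bag $B$ have probabilities proportional to $\Lambda$, because the factors involving $P$ are common to all of them.

Let $\theta=p\epsilon\beta^2$, which lies in $(0,1)$. Take weights $\rho_i\propto(1-\theta)^{n-i}$ that sum to one, and define
$$U(\mathbf z)=\sum_{i\in Q}\frac{\rho_i\,e(z_i)}{\pi_i(\mathbf z)}.$$
Write $\mathbf z^k$ for $\mathbf z$ with slots $k$ and $*$ swapped.

**The rule.** Form $\mathbf z$ from the reviewed examples and the hypothetical error $z_*=(X_*,1-f(X_*))$. Output $f(X_*)$ with probability
$$\varphi(\mathbf z)=\min\Big\{1,\ \epsilon+\epsilon\sum_{k\in Q:\,e(z_k)=0}\frac{\Lambda(\mathbf z^k)}{\Lambda(\mathbf z)}\cdot\frac{\rho_k}{\pi_k(\mathbf z^k)\,U(\mathbf z^k)}\Big\},\tag{1}$$
and escalate otherwise.

Each array has a risk allowance of $\epsilon$ times its probability. An array with a correct test point does not need its allowance, so it shares it among the arrays one swap away that have an error in the test slot.

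**Theorem 2 (Single-swap calibration).** Rule (1) is replay-valid for every policy with values in $(0,1)$. If $\pi\in\Pi(p,\delta)$, $\eta\le\epsilon$ and $\beta\le1/2$, then
$$P(\hat Y=\bot)\le\frac{\beta}{\sqrt{2\pi}}\cdot\frac{1+C\sqrt\epsilon+C\beta^{1/4}}{1-(1-\theta)^n}.$$

The proof is deferred to Appendix B. The validity argument also permits learning. As in full conformal prediction, $e$ may be replaced by any binary flag computed from the bag, such as disagreement with a refitted order-invariant rectifier. A flagged candidate label is then excluded with probability (1), and a label is output only if the other is excluded. We claim efficiency only for fixed $f$.

## 4 Phantom Error: Escalating an AI that is never wrong

Consider the *trigger policy*, a simple relative of the inspection plans of Dodge (1943). It reviews at rate $p$ until an error is found, and at rate $p+\delta$ afterwards.

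For a perfect AI the trigger never fires, so the reviews are a plain random sample. Replay nevertheless moves a hypothetical error into the past, where it would have fired the trigger. The log contradicts this, and the weights of old examples decay.

**Theorem 3 (Perfect AI).** There is a $P$ with $\eta=0$ for which (a) and (c) below hold.

(a) Under the trigger policy with $\delta>0$, every replay-valid rule has $P(\hat Y=\bot)\ge1-5\sqrt\epsilon/\delta$, for every $n$.

(b) Let $\delta\to0$ and $n\delta^2\to\infty$, with $\gamma\in(0,\infty)$ held fixed. Then
$$\mathcal E^0_{\rm replay}\ \longrightarrow\ \int_1^\infty e^{-2s/\gamma^4}\,\frac{ds}{s^2}.$$
The trigger policy is asymptotically worst, and rule (1) is asymptotically minimax.

(c) In the same limit and under the trigger policy, Confident Jack escalates with probability tending to $e^{-1/\gamma^4}$. Here it is run at a checkpoint, with leave-one-out folds, any transitive group, and the model frozen at $f$ with confidence one.

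The proof is deferred to Appendix C. For scale, take a 1% tolerance and a review rate that would rise from 10% to 12% after the first error. The limiting formulas give about 80% escalation for Confident Jack and about 36% for the best replay-valid rule.

## 5 Closed Gates: Checkpoints and cyclic groups

In CARE, labels from safety escalations join the pool at the next checkpoint, and the order of the online stream is held fixed. We now model this full loop.

At each step, the label is revealed if the query is actively reviewed or the gate escalates. Both decisions are logged. Revealed labels join the pool at the next checkpoint, and checkpoint times are determined by the log. The active review rate is $p$ if the pool contains no error, and $p+\delta$ otherwise, with $\delta>0$.

**Proposition 4 (Full loop).** Suppose that at every step the gate has risk at most $\epsilon$ for every $P$, given the log, the bag, and the examples revealed since the last checkpoint in their slots. Then, for some $P$ with $\eta=0$:

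(a) Under any checkpoint schedule, the expected fraction of the first $T$ steps at which the gate does not escalate is at most $2\epsilon+\sqrt{2\epsilon}/\delta$.

(b) If there is no checkpoint after a fixed time $n_0\le n$, the probability that the gate does not escalate at step $n+1$ is at most $2\epsilon+\sqrt{\epsilon n_0}\,e^{-\delta^2(n-n_0)/2}$.

Zhang et al. (2026) also suggest a cyclic group to reduce the number of replays. For this result we return to the setup of Section 1.2.

**Proposition 5 (Cyclic group).** Let $|\mathcal X|\ge2$. There are $\pi\in\Pi(p,\delta)$ and $P$ with $\eta=0$ such that every rule that is valid given the log and the cyclic orbit of the array satisfies
$$P(\hat Y\ne\bot)\le2\epsilon+3n^2e^{-pn\delta^2/24}.$$

Both proofs are in Appendix D. When $\sqrt{(\log n)/n}\ll\delta\ll\sqrt\epsilon$ and $\epsilon\to0$, cyclic replay escalates almost everything on this example. Rule (1) uses the same number of replays and escalates almost nothing.

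## 6 Conclusion

Over the policy class $\Pi(p,\delta)$, the worst-case effective sample size of replay calibration is of order $\min\{n,1/(\delta\sqrt\epsilon)\}$. Single swaps attain this limit, so summing over more permutations cannot improve the worst-case rate. Further gains require a less sensitive review policy or a guarantee that does not condition on the whole bag. Sharp efficiency bounds for a rectifier refitted on the same labels remain open.

## Appendix A. Extended analysis of the lower bound

Let $X$ equal a fixed point $x_0$, and name the labels so that $f(x_0)=0$. Let $Y\sim\operatorname{Bern}(\epsilon)$, so $e(Z)=Y$ and $\eta=\epsilon$. Fix $p_0\in(p,1/2]$, and put $w=p_0-p$ and $\kappa=\sqrt{\epsilon/(1-p_0)}$. Define
$$T_i=\sum_{j\le i}\big[A_j(e(Z_j)-\epsilon)-\kappa(A_j-p_0)\big],\qquad \pi_i=p_0+[\delta T_{i-1}]_w,$$
where $[\cdot]_w$ clips to $[-w,w]$. Replacing a reviewed example changes $T_i$ by at most one, so $\pi\in\Pi(p,\delta)$. The key property is that $T_n+Y_*$ is a function of the bag.

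### Step 1. Concentration forces escalation

We show that every bag-valid rule satisfies, for all $L\ge0$,
$$P(\hat Y=\bot)\ge(1-2\epsilon)\,\frac{P(|T_n|\le L)}{2L+1}.\tag{2}$$

Let $u_y$ be the probability of outputting $y$ given $H_n$. Take any $\omega:\mathbb R\to[\epsilon/(1-\epsilon),1]$. Multiplying the validity inequality by $\omega(T_n+Y_*)$ and taking expectations gives
$$\epsilon\,\mathbb E[u_0\,\omega(T_n+1)]+(1-\epsilon)\,\mathbb E[u_1\,\omega(T_n)]\le\epsilon\,\mathbb E\,\omega(T_n+Y_*).$$
Since $(1-\epsilon)\omega(T_n)\ge\epsilon\ge\epsilon\,\omega(T_n+1)$, it follows that
$$\mathbb E[(u_0+u_1)\,\omega(T_n+1)]\le\mathbb E\,\omega(T_n+Y_*).$$
Therefore
$$P(\hat Y=\bot)\ge\mathbb E[(1-u_0-u_1)\,\omega(T_n+1)]\ge(1-\epsilon)\,\mathbb E[\omega(T_n+1)-\omega(T_n)].$$
Choose $\omega=(\epsilon+(1-2\epsilon)\psi)/(1-\epsilon)$, where $\psi(y)=\min\{1,(y+L)_+/(2L+1)\}$. The function $\psi$ is nondecreasing, and $\psi(y+1)-\psi(y)=1/(2L+1)$ for $|y|\le L$. This proves (2).

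### Step 2. The controller concentrates

The increments $\Delta_i=T_i-T_{i-1}$ satisfy
$$|\Delta_i|\le2,\qquad \mathbb E[\Delta_i\mid H_{i-1}]=-\kappa[\delta T_{i-1}]_w,\qquad \mathbb E[\Delta_i^2\mid H_{i-1}]\le\epsilon+\kappa^2\le3\epsilon.$$
The drift points toward zero, so $\mathbb ET_n^2\le3\epsilon n$.

Now suppose $\delta>0$. Let $\lambda=c_0\min\{1,\gamma\}$, where $c_0\le1/2$ is small and depends on $p,p_0$. Writing $T=T_{i-1}$, Taylor's theorem gives
$$\mathbb E[\cosh\lambda T_i\mid H_{i-1}]\le\cosh(\lambda T)\Big(1+5\lambda^2\epsilon-\lambda\kappa\min\{\delta|T|,w\}\tanh\lambda|T|\Big).$$
If $\lambda|T|\ge1$, the subtracted term is at least $\frac34\min\{\kappa\delta,\kappa\lambda w\}$. We have
$$\kappa\delta\ge p\sqrt{1-p}\,\epsilon\gamma^2\ge p\sqrt{1-p}\,\epsilon\lambda^2/c_0^2,\qquad \kappa\lambda w\ge w\epsilon\lambda^2/c_0.$$
For small $c_0$, the subtracted term is thus at least $10\lambda^2\epsilon$. Hence, for every value of $T$,
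$$\mathbb E[\cosh\lambda T_i\mid H_{i-1}]\le(1-5\lambda^2\epsilon)\cosh\lambda T+10\lambda^2\epsilon\cosh1.$$
By induction, $\mathbb E\cosh\lambda T_i\le2\cosh1\le4$. Consequently,
$$\mathbb ET_i^2\le8/\lambda^2\quad\text{for all }i.\tag{3}$$

Take $p_0=1/2$. The two second-moment bounds give $\mathbb E|T_n|\le C/\min\{1,\beta\}$. Applying (2) with $L=2\mathbb E|T_n|$ and Markov's inequality proves the lower bound in Theorem 1(a).

### Step 3. The constant

Work in the limit of Theorem 1(b), with $p_0$ fixed. Let $\gamma_0$ be $\gamma$ with $p_0$ in place of $p$, and let $\theta_0=\kappa\delta=p_0\epsilon\gamma_0^2$. Then $\theta_0\to0$ and $n\theta_0\to\infty$. Write
$$T_i=(1-\theta_0)T_{i-1}+\xi_i+o_i,$$
where $\xi_i=\Delta_i-\mathbb E[\Delta_i\mid H_{i-1}]$ and $o_i$ is the clipping correction.

We have $|o_i|\le\theta_0\delta T_{i-1}^2/w$. By (3), the corrections contribute $O(\delta/\gamma^2)=O(\sqrt\epsilon)$ to $T_n$ in $L^1$. The conditional variance of $\xi_i$ is
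$$\pi_i\epsilon(1-\epsilon)+\kappa^2\pi_i(1-\pi_i)=2p_0\epsilon+O(\epsilon^2+\epsilon\delta|T_{i-1}|).$$
Also, $\delta\,\mathbb E|T_i|\to0$ uniformly in $i$, by (3).

The martingale array $\gamma_0(1-\theta_0)^{n-i}\xi_i$ therefore has increments of size $O(\gamma)\to0$. Its conditional variances sum in probability to $\gamma_0^2\cdot2p_0\epsilon/(2\theta_0)=1$. These are the hypotheses of the martingale central limit theorem (Hall and Heyde, 1980, Chapter 3). Thus $\gamma_0T_n$ converges in law to a standard normal variable $V$.

Taking $L=\ell/\gamma_0$ in (2) gives
$$\liminf\mathcal E_{\rm bag}/\gamma_0\ge P(|V|\le\ell)/(2\ell).$$
Letting $\ell\downarrow0$ and then $p_0\downarrow p$ proves the lower bound in Theorem 1(b). ∎

## Appendix B. Extended analysis of single swaps

### Step 1. Risk control

Fix $(B,\mathcal L)$. The rule errs only if the true array has $e(z_*)=1$, and then it errs with probability $\varphi(\mathbf z)$.

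The map $(\mathbf z,k)\mapsto(\mathbf z^k,k)$ is a bijection from pairs with $e(z_*)=1$, $e(z_k)=0$ to pairs $(\mathbf z',k)$ with $e(z'_*)=0$, $e(z'_k)=1$. Hence
$$\sum_{e(z_*)=1}\Lambda(\mathbf z)\varphi(\mathbf z)\le\epsilon\sum_{e(z_*)=1}\Lambda(\mathbf z)+\epsilon\sum_{e(z'_*)=0}\Lambda(\mathbf z')\sum_{k\in Q:\,e(z'_k)=1}\frac{\rho_k}{\pi_k(\mathbf z')U(\mathbf z')}.$$
The inner sum equals one, or is empty. The right side is at most $\epsilon\sum\Lambda$, which proves replay validity.

### Step 2. A martingale form

Assume the remaining hypotheses of Theorem 2. Put
$$v=\frac{\delta^2}{p(1-p)}=p\epsilon\gamma^4,\qquad q=1-\theta,\qquad c_n=\frac1{1-q^n}.$$
Since $\theta\ge1/n$, we have $c_n\le2$. We will use
$$\rho_i=c_n\theta q^{n-i},\qquad v\le\theta\beta^2\le\theta/4,\qquad\delta\le\sqrt\epsilon\,\beta^2.$$

Let $\mathcal F_i$ be generated by $X_*$ and $(Z_j,A_j)_{j\le i}$. Write $\pi_i$ for the actual review probability and $e_i=e(Z_i)$. For a reviewed slot $k$,
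$$\frac{\Lambda(\mathbf z^k)}{\Lambda(\mathbf z)}=\frac{\pi_k(\mathbf z^k)}{\pi_k}M_{k,n},\qquad M_{k,i}=\prod_{j=k+1}^i\Big(1+\frac{(\pi_j(\mathbf z^k)-\pi_j)(A_j-\pi_j)}{\pi_j(1-\pi_j)}\Big).\tag{4}$$

Define $b_k=A_k(1-e_k)/\pi_k$ and $R_i=\sum_{k\le i}\rho_kb_kM_{k,i}$. Then
$$R_i=R_{i-1}(1+\zeta_i)+\rho_ib_i.$$
Here $\zeta_i$ is an $\mathcal F_{i-1}$-measurable convex combination of the step-$i$ fractions in (4), or zero if $R_{i-1}=0$. Since $|\pi_i(\mathbf z^k)-\pi_i|\le\delta$ for $k<i$,
$$\mathbb E[\zeta_i\mid\mathcal F_{i-1}]=0,\qquad\mathbb E[\zeta_i^2\mid\mathcal F_{i-1}]\le v,\qquad|\zeta_i|\le\delta/p.\tag{5}$$
Also $\mathbb E[b_i\mid\mathcal F_{i-1}]=1-\eta$ and $\mathbb E[b_i^2\mid\mathcal F_{i-1}]\le1/p$.

Let $U=\sum_i\rho_iA_ie_i/\pi_i$. The sensitivity bound gives
$$U(\mathbf z^k)\le U':=(1+\delta/p)U+\rho_n/p.$$
It follows that
$$1-\varphi\le\frac{\epsilon}{U'}K_+,\qquad K=\frac{1-\epsilon}{\epsilon}U'-R_n.\tag{6}$$

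### Step 3. Linearization

Let $m_i=\mathbb ER_i=(1-\eta)\sum_{k\le i}\rho_k\le c_nq^{n-i}$, and let $D_i=R_i-m_i$. The process $D_i$ is a martingale, and
$$\mathbb ED_i^2\le(1+2v)\mathbb ED_{i-1}^2+2vm_{i-1}^2+2\rho_i^2/p\le(1+2v)\mathbb ED_{i-1}^2+16\theta\beta^2q^{2(n-i)}.$$
Since $(1+2v)q^2\le q$, induction gives
$$\mathbb ED_i^2\le16\beta^2q^{2(n-i)}.\tag{7}$$

Now decompose $K=(\eta/\epsilon-1)+\sum_ig_i+J$, where
$$g_i=\frac{1-\epsilon}{\epsilon}\rho_i\Big(\frac{A_ie_i}{\pi_i}-\eta\Big)-m_{i-1}\zeta_i,$$
$$J=\frac{1-\epsilon}{\epsilon}(U'-U)-\sum_iD_{i-1}\zeta_i-\sum_i\rho_i(b_i-1+\eta).$$
The first term of $J$ is nonnegative with mean at most $\delta/p+2\beta^2$. By (5) and (7), the second has second moment at most $16\beta^2v/\theta\le16\beta^4$. The third has second moment at most $4\theta/p=4\epsilon\beta^2$. Thus
$$\mathbb E|J|\le C(\beta^2+\sqrt\epsilon\,\beta).$$

### Step 4. Gaussian comparison

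The $g_i$ are martingale differences. Their conditional variances are at most the deterministic numbers
$$s_i^2=\frac{\rho_i^2}{p\epsilon}+vm_{i-1}^2+\frac{2\rho_i\delta}{p},$$
where the last term bounds the covariance. Both $|g_i|$ and $s_i$ are at most $C\beta^2$. Summing the geometric series gives
$$s^2:=\sum_is_i^2\le\frac{2c_n^2\beta^2}{2-\theta}+\frac{2\delta}p\le c_n^2\beta^2(1+C\sqrt\epsilon).$$

We use Lindeberg's replacement argument. For $h>0$ and $V$ standard normal, set
$$\psi_i(y)=\mathbb E(y+\tau_iV)_+,\qquad\tau_i^2=h^2+\sum_{j>i}s_j^2.$$
Each $\psi_i$ is convex, with $|\psi_i'''|\le C/h^2$, and $\psi_{i-1}(y)=\mathbb E\psi_i(y+s_iV)$. Two Taylor expansions give
$$\mathbb E[\psi_i(y+g_i)\mid\mathcal F_{i-1}]\le\psi_i(y)+\tfrac12s_i^2\psi_i''(y)+\frac{C\beta^2s_i^2}{h^2}\le\psi_{i-1}(y)+\frac{C'\beta^2s_i^2}{h^2}.$$
Since $\psi_n(y)\ge y_+$, iteration yields
$$\mathbb E\Big(\sum_ig_i\Big)_+\le\frac{s+h}{\sqrt{2\pi}}+\frac{C\beta^4}{h^2}.$$
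Take $h=\beta^{4/3}$. As $\eta\le\epsilon$, we obtain
$$\mathbb EK_+\le\frac{c_n\beta}{\sqrt{2\pi}}\big(1+C\sqrt\epsilon+C\beta^{1/3}\big).$$

If $K>0$, then $\epsilon/U'\le(1-\epsilon)/R_n$. By (7) and Chebyshev's inequality, $R_n\ge(1-\epsilon)(1-\beta^{1/4})$ except with probability $C\beta^{3/2}$. Hence (6) gives
$$\mathbb E(1-\varphi)\le\frac{\mathbb EK_+}{1-\beta^{1/4}}+C\beta^{3/2}.$$
This proves Theorem 2. ∎

### Step 5. Completing Theorem 1

The upper bound in (a) follows from Theorem 2, and is trivial when $\beta>1/2$. In (b), eventually $\beta=\gamma$, and $n\theta\to\infty$ gives $c_n\to1$.

For (c), keep each reviewed label with probability $p/\pi_i$, and treat all other steps as unreviewed. The keep indicators are i.i.d. $\operatorname{Bern}(p)$ and independent of the examples. The thinned stream therefore follows a policy in $\Pi(p,0)$. Rule (1) applied to it is marginally valid and escalates with probability at most $C(\epsilon n)^{-1/2}$. ∎

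## Appendix C. Extended analysis of the perfect AI

### Step 1. The Shiryaev–Roberts recursion

Suppose $\eta=0$. Then $U(\mathbf z^k)=\rho_k/\pi_k(\mathbf z^k)$, and (1) becomes
$$\varphi=\min\{1,\epsilon(1+S_n)\},\qquad S_n=\sum_{k\in Q}\frac{\Lambda(\mathbf z^k)}{\Lambda(\mathbf z)}.$$
By (4), starting from $S_0=0$,
$$S_i=S_{i-1}(1+\zeta_i)+b_i,\qquad b_i=A_i\,\frac{\pi_i(X_*\mid H_{i-1})}{\pi_i(X_i\mid H_{i-1})}.$$
The new $\zeta_i$ again satisfy (5). Moreover, $0\le b_i\le1/p$ and $\mathbb E[b_i\mid\mathcal F_{i-1}]\ge p$.

The hard instance is the point mass at $(x_0,0)$, with $f(x_0)=0$, under the trigger policy. There $b_i=A_i$ and $\zeta_i=\delta(A_i-p)/(p(1-p))$. So $\mathbb E[b_i\mid\mathcal F_{i-1}]=p$ and $\mathbb E[\zeta_i^2\mid\mathcal F_{i-1}]=v$ exactly.

### Step 2. No replay-valid rule does better on this instance

Fix a history in which all reviewed labels are 0. Let $u_y$ be the probability that the rule outputs $y$ on it. Apply replay validity to the law with $X=x_0$ and $Y\sim\operatorname{Bern}(1/2)$.

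Given this log and the bag with exactly one error, the error occupies the test slot with probability $1/(1+S_n)$. Thus $u_0\le\epsilon(1+S_n)$. The bag with no error gives $u_1\le\epsilon$. Therefore
$$u_0+u_1\le2\epsilon+\min\{1,\epsilon S_n\}.\tag{8}$$

The Hellinger affinity of $\operatorname{Bern}(p)$ and $\operatorname{Bern}(p+\delta)$ is at most $\sqrt{1-\delta^2}$. Hence
$$\mathbb E\sqrt{1+\zeta_i}\le e^{-\delta^2/2}.\tag{9}$$
Split the terms of $S_n$ into blocks of $m=\lceil\delta^{-2}\rceil$ steps, counted backward from $n$. Block $j\ge0$ is a variable of mean at most $pm$, multiplied by $jm$ independent later factors $1+\zeta_i$. Subadditivity of the square root gives
$$\mathbb E\sqrt{S_n}\le\sqrt{pm}\sum_{j\ge0}e^{-j/2}\le3/\delta.\tag{10}$$
Since $\min\{1,y\}\le\sqrt y$, (8) and (10) prove part (a).

### Step 3. Comparison with a diffusion

Put $a=\gamma^{-4}$, so that $p\epsilon=av$, and let $r_i=\epsilon S_i$. For a Brownian motion $\mathsf B$, let
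$$M_s=e^{\mathsf B_s-s/2},\qquad I_s=\int_0^sM_t\,dt.$$
Dufresne's identity (1990) states that $I_\infty$ has the law of $2/W$, where $W$ is exponential with mean one.

Let $g$ be smooth on $[0,\infty)$ and zero for large arguments. Define $h(s,r)=\mathbb E\,g(rM_s+aI_s)$. By time reversal, $rM_s+aI_s$ has the time-$s$ law of the diffusion $dr=a\,ds+r\,d\mathsf B$ started at $r$. Therefore
$$\partial_sh=\mathcal Gh,\qquad\mathcal G=a\,\partial_r+\tfrac12r^2\partial_r^2.$$

Fix $s_0$. Constants in this step may depend on $g,s_0,\gamma,p$. We have $\partial_r^kh=\mathbb E[M_s^kg^{(k)}(rM_s+aI_s)]$, and $g$ has bounded support. So $r^j\partial_r^kh$ is bounded for $j\le k\le4$ and $s\le s_0$. In particular, $\partial_s^2h=\mathcal G^2h$ is bounded.

Write $y=r_{i-1}$. Since $\epsilon=O(\delta^2)$, we have $|r_i-y|\le C\delta(1+y)$. Taylor's theorem and the derivative bounds give, uniformly in $y$,
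$$\mathbb E[h(s,r_i)\mid\mathcal F_{i-1}]=h(s,y)+\epsilon\,\mathbb E[b_i\mid\mathcal F_{i-1}]\,\partial_rh+\tfrac12y^2\,\mathbb E[\zeta_i^2\mid\mathcal F_{i-1}]\,\partial_r^2h+O(\delta^3).\tag{11}$$

**Any policy.** If $g$ is convex and nonincreasing, so is $h(s,\cdot)$. Then (11) is at most
$$h(s,y)+v\,\mathcal Gh(s,y)+O(\delta^3)=h(s+v,y)+O(\delta^3).$$
Iterate over the last $m'=\lfloor s_0/v\rfloor$ steps, noting that eventually $m'\le n$. This gives
$$\mathbb Eg(r_n)\le\mathbb Eh(m'v,r_{n-m'})+O(\delta)\le h(m'v,0)+O(\delta).$$
Let $\delta\to0$ and then $s_0\to\infty$, and approximate $(1-r)_+$ uniformly by such functions $g$. Uniformly over policies and laws with $\eta=0$, the limiting escalation probability of rule (1) is at most
$$\mathbb E(1-2a/W)_+=\int_1^\infty e^{-2as}s^{-2}\,ds.$$

**The trigger policy.** Here (11) equals $h(s+v,y)+O(\delta^3)$ for every $g$. Thus $\mathbb Eg(r_n)=\mathbb Eh(m'v,r_{n-m'})+O(\delta)$.

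The variables $r_{n-m'}$ are tight, uniformly in $s_0$, by (10). As $s\to\infty$, we have $M_s\to0$ almost surely, so $h(s,r)\to\mathbb Eg(2a/W)$ uniformly for bounded $r$. Hence $\epsilon S_n$ converges in law to $2a/W$. Together with (8), this gives the matching lower bound and proves part (b).

### Step 4. Confident Jack

All calibration scores are zero, and the wrong test label has score one. A transitive group sends this single error to each slot equally often. The weight on the test point is therefore $1/(1+S_n)$.

The gate accepts exactly when the remaining weight is at least $1-\epsilon/2$, that is, when $\epsilon S_n\ge2-\epsilon$. Its escalation probability tends to $P(2a/W<2)=e^{-a}$. This proves part (c). ∎

## Appendix D. Extended analysis of checkpoints and cyclic groups

### D.1 Proof of Proposition 4

Use the point mass at $(x_0,0)$. For a revealed slot $k\le t$, let $L_{k,t}$ be the probability of the log through step $t$ with $Y_k$ changed to 1, divided by its actual probability. Put $L_{k,t}=0$ for unrevealed $k$. Each $(L_{k,t})_{t\ge k}$ is a nonnegative supermartingale that starts at no more than one.

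Let $S_t$ be the sum of $L_{k,t}$ over the slots in the pool after step $t$. The argument for (8) shows that, given the history, the gate accepts at step $t+1$ with probability at most $2\epsilon+\min\{1,\epsilon S_t\}$. Write
$$S_t=S_{t-1}\xi_t+J_t,$$
where $J_t$ collects the terms that join the pool at step $t$. Optional stopping gives $\sum_{t\le T}\mathbb EJ_t\le T$.

The factor $\xi_t$ is a likelihood ratio between two laws of the step-$t$ log entry. Active review has probability $p+\delta$ under the numerator law, which is a mixture over the pool, and probability $p$ under the actual law.

For (a), let $\alpha_t=\epsilon S_t/(1+\epsilon S_t)$. Then
$$\log(1+\epsilon S_t)-\log(1+\epsilon S_{t-1})\le\log(1-\alpha_{t-1}+\alpha_{t-1}\xi_t)+\epsilon J_t.$$
The conditional mean of the first term on the right is minus a relative entropy. The two laws in it are at total variation distance at least $\alpha_{t-1}\delta$. By Pinsker's inequality, this mean is at most $-2\alpha_{t-1}^2\delta^2$. Summing gives
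$$2\delta^2\sum_{t<T}\mathbb E\alpha_t^2\le\epsilon T.$$
Since $\min\{1,\epsilon S_t\}\le2\alpha_t$, the Cauchy–Schwarz inequality proves (a).

For (b), $\mathbb ES_{n_0}\le n_0$, and $J_t=0$ for $t>n_0$. By (9) and data processing, each $\sqrt{\xi_t}$ has conditional mean at most $e^{-\delta^2/2}$. Thus $\mathbb E\sqrt{\epsilon S_n}\le\sqrt{\epsilon n_0}\,e^{-\delta^2(n-n_0)/2}$, which proves (b). ∎

### D.2 Proof of Proposition 5

Let $X$ be uniform on two points, called 0 and 1, and let $Y=f(X)$. Review at rate $p+\delta$ if the most recently reviewed feature is 1, and at rate $p$ otherwise.

Let $N=|Q|$. Let $L_s$ be the likelihood ratio of the $s$-th cyclic shift of the array to the array itself. It does not depend on the labels. Applying validity to the law with fair-coin labels shows that each label is output with probability at most $\epsilon(1+\sum_{s=1}^NL_s)$. Hence
$$P(\hat Y\ne\bot)\le2\epsilon+P(N<pn/2)+\sum_{m\ge pn/2}\ \sum_{s=1}^m\mathbb E\big[\mathbf 1\{N=m\}\sqrt{L_s}\big].$$
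A Chernoff bound gives $P(N<pn/2)\le e^{-pn/8}$.

Fix $m$ and $s$. The last expectation is the average, over uniform features $x_1,\dots,x_{m+1}\in\{0,1\}$, of the sum of $\sqrt{\Lambda\Lambda'}$ over review sequences with $m$ reviews. Here $\Lambda'$ is the likelihood after shifting.

The gap after review $j<m$ is geometric. Its parameter is $p+\delta x_j$ under $\Lambda$ and $p+\delta x_{j+s}$ under $\Lambda'$, with indices taken modulo $m+1$. By (9) and data processing, the affinity of these two laws is at most $e^{-\delta^2/2}$ when $x_j\ne x_{j+s}$. Bound the final incomplete gap by one and drop the constraint on the total length. The sum is then at most
$$\prod_{j<m}\exp\big(-\tfrac12\delta^2\,\mathbf 1\{x_j\ne x_{j+s}\}\big).$$

The $m-1$ edges $\{j,j+s\}$ form paths and cycles of length at least two. They therefore contain a forest with at least $(m-1)/2$ edges. On a forest, the disagreement indicators are independent fair bits. The expectation is thus at most
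$$\Big(\frac{1+e^{-\delta^2/2}}2\Big)^{(m-1)/2}\le e^{-\delta^2(m-1)/12}.$$
There are at most $n^2$ pairs $(m,s)$, and each term is at most $2e^{-pn\delta^2/24}$. Adding the Chernoff bound completes the proof. ∎
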